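# CYCLES AND TIES IN EM AND MM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Vaida (2005) showed that an EM sequence can be made to cycle by alternating between exactly tied solutions of the M-step. We ask whether EM can cycle of its own accord, with no tie to break at any iteration. For analytic models, under nondegeneracy conditions on the information matrices, it cannot. A sequence with $m$ limit points is eventually an interleaving of $m$ convergent EM sequences whose complete-data likelihoods are identical. Hence EM converges if infinitely many of its M-steps have a unique solution, or if ties are resolved in favor of the nearest solution. Neither uniqueness of the M-step at the limit nor continuity of the EM map is required. The conclusion fails for a normal model with an infinitely differentiable mean, and for an MM algorithm with polynomial objective and surrogate.

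*Key words and phrases:* Analytic model, cycling, EM, MM algorithm, non-oscillation.

## 1. Introduction

This paper concerns the mechanism by which the EM algorithm of Dempster, Laird and Rubin (1977) can cycle. Wu (1983) proved that its limit points are stationary. For likelihoods with isolated stationary points, Vaida (2005) proved two further results. If the EM map is continuous at these points, every sequence converges or approaches a finite cycle. If the M-step has a unique solution at these points, every sequence converges. He also constructed a cycling sequence, discussed further by Lange, Won, Landeros and Zhou (2021). Each of its M-steps has two solutions, and the cycle comes from deliberately taking the farther one.

Is such a choice necessary for cycling? Suppose the limiting E-step function has several global maxima. Along the sequence these become local maxima of slightly different heights, and the algorithm must move to the highest. If the lead changes infinitely often, the sequence fails to converge although every M-step has a unique solution, and no tie-breaking rule can help. Vaida's theorems do not exclude this.

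Nor is it excluded by convergence of the E-step, which Noll (2021) obtains from the Łojasiewicz inequality for normal models with nonconvex parameter sets. The E-step converges in all the cycling EM examples below. For related approaches to parameter convergence through proximal methods, see Chrétien and Hero (2008) and Noll (preprint).

Our main result (Theorem 1) says that in a nondegenerate analytic model the lead cannot change infinitely often unless the competing maxima are eventually *exactly* tied. The model need not be an exponential family. This gives convergence without either of Vaida's hypotheses (Theorem 2).

Theorem 1 is a non-oscillation statement. For gradient flows, such statements were conjectured by Moussu and Kurdyka (see Kurdyka, Mostowski and Parusiński (2000)), and proofs have recently been given by Ding (2026) and Do, Jentzen and Kuckuck (2026). Those theorems concern continuous time, whereas we iterate a possibly discontinuous map, and we do not use them.

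Section 2 gives the conditions and Section 3 the results. Sections 4 and 5 show that cycling without ties does occur for smooth models and for polynomial MM algorithms. The proofs of the lemmas and theorems are in the Appendix.

## 2. Preliminaries

Fix the observed data $y$. Write $f(z|\theta)=p(y,z|\theta)$ for the complete-data likelihood, where $\theta\in\Omega$ and the missing data $z$ have dominating measure $\nu$. Put
$$l(\theta)=\log\int f(z|\theta)\,d\nu,\qquad q_\theta=e^{-l(\theta)}f(\cdot|\theta),\qquad Q(\theta'|\theta)=\int q_\theta\log f(\cdot|\theta')\,d\nu .$$
An *EM sequence* is any sequence in which $\theta^{(t+1)}$ is a global maximizer of $Q(\cdot|\theta^{(t)})$. A *tie* occurs if there is more than one such maximizer. Convergence is *geometric* if the error is $O(\kappa^t)$ for some $\kappa<1$.

**Regularity conditions**

Unless otherwise stated, we assume the following.

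A1: $\Omega$ is open in $R^d$, and each set $\{\theta':l(\theta')\ge l(\theta)\}$ is compact.

A2: $f$ is positive, and $Q$ is finite and jointly continuous.

A3: Each $\theta^*\in\Omega$ has a complex neighborhood on which, for every $z$, the function $\log f(z|\theta)-\log f(z|\theta^*)$ has a holomorphic extension bounded by $w(z)$. Here $w\ge1$ may depend on $\theta^*$, and $\int e^{\epsilon w}q_{\theta^*}d\nu<\infty$ for some $\epsilon>0$.

A1 and A2 are the usual conditions. A3 is an analyticity condition in the manner of Skovgaard (1990). It holds if $z$ takes finitely many values and $f$ is analytic in $\theta$. It also holds if $f=f_0(z)\exp\{\eta(\theta)^Ts(z)-a(\theta)\}$, with $\eta$ and $a$ analytic and $\eta(\theta)$ interior to the natural parameter space of the conditional family.

The observed, complete and missing information matrices are
$$I_{\rm obs}(\theta)=-D^2l(\theta),\qquad I_{\rm com}(\theta)=-D^{20}Q(\theta|\theta),\qquad I_{\rm mis}=I_{\rm com}-I_{\rm obs}.$$
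The last is the covariance matrix of the complete-data score under $q_\theta$. Vaida's continuity and uniqueness conditions are called C1 and C2. We replace them by the following conditions on a given EM sequence.

C3: At each limit point $I_{\rm com}$ is nonsingular, and $I_{\rm mis}$ has constant rank in a neighborhood of that point.

C4: Either $I_{\rm obs}$ is nonsingular at each limit point, or $l(\theta^{(t)})$ converges geometrically.

Both hold if $I_{\rm obs}$ and $I_{\rm mis}$ are positive definite at the limit points. They also allow saddlepoints, ridges approached at a geometric rate, and parameters on which the E-step does not depend. They impose no relation between different limit points.

**Lemma 1.** *Under* C3 *and* C4, *an EM sequence has finitely many limit points $\theta_1^*,\dots,\theta_m^*$. The functions $f(\cdot|\theta_i^*)$ coincide almost everywhere, and $\min_i|\theta^{(t)}-\theta_i^*|\to0$ geometrically.*

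## 3. The Main Results

There is a simple way to produce a non-convergent EM sequence. The function $Q$ depends on each of its arguments only through $f(\cdot|\theta)$. So if several EM sequences have the same complete-data likelihood at every iteration, we may pass from one to another at will. The first theorem says that there is no other way.

**Theorem 1.** *Let $\{\theta^{(t)}\}$ be an EM sequence satisfying* C3 *and* C4, *with limit points $\theta_1^*,\dots,\theta_m^*$. Then there are $t_0$ and EM sequences $\{\theta_i^{(t)};t\ge t_0\}$, $i=1,\dots,m$, such that*

(i) *$\theta_i^{(t)}\to\theta_i^*$, and $\theta^{(t)}\in\{\theta_1^{(t)},\dots,\theta_m^{(t)}\}$ for all $t\ge t_0$;*

(ii) *for all $t\ge t_0$, $f(\cdot|\theta_1^{(t)})=\dots=f(\cdot|\theta_m^{(t)})$ almost everywhere, so $\theta_1^{(t+1)},\dots,\theta_m^{(t+1)}$ are all global maximizers of $Q(\cdot|\theta^{(t)})$;*

(iii) *if $\phi$ is real analytic near $(\theta_1^*,\dots,\theta_m^*)$, then $\phi(\theta_1^{(t)},\dots,\theta_m^{(t)})$ is eventually positive, eventually negative, or eventually zero.*

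**Theorem 2.** *An EM sequence satisfying* C3 *and* C4 *converges to a stationary point in each of the following cases:*

(a) *the M-step has a unique solution for infinitely many $t$;*

(b) *$\theta^{(t+1)}$ is always a solution nearest to $\theta^{(t)}$;*

(c) *$\theta^{(t+1)}$ is always the lexicographically smallest solution.*

The difficulty in Theorem 1 is that the heights of the competing maxima always agree to first order, and may agree to any higher order along the sequence. Moreover, the linearized EM maps at different limit points need not commute, and their products may rotate the error.

We subtract from the sequence the terms of its asymptotic expansion found so far, and rescale the remainder. At every order the remainder again follows an ascent algorithm, with a new objective function. The next lemma then supplies the next term. The polynomials in it account for resonances among the rates of convergence.

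**Lemma 2.** *For $i=1,\dots,m$, let $A_i$ be a symmetric positive semidefinite matrix, $b_i(t)$ a vector polynomial and $c_i(t)$ a real polynomial. Put*
$$g_i(t,W)=\tfrac12\langle W,A_iW\rangle+\langle b_i(t),W\rangle+c_i(t).$$
*Suppose that $i_t$ takes each of the values $1,\dots,m$ infinitely often, that $\limsup|W_t|^{1/t}\le1$, and that for some $\kappa<1$,*
$$W_{t+1}=A_{i_t}W_t+b_{i_t}(t)+O(\kappa^t),\qquad g_{i_t}(t,W_t)=\max_jg_j(t,W_t)+O(\kappa^t).\tag{1}$$
*Then $W_t-P(t)\to0$ geometrically, for some polynomial $P$.*

## 4. Illustrative Examples

**A cycle with ties.** In Vaida's cyclic EM the parameters are a variance $\sigma^2$ and a correlation $\rho$. The missing values are conditionally $N(0,\tau)$, with $\tau=\sigma^2(1-\rho^2)$, so $I_{\rm mis}$ has rank one everywhere. The log-likelihood is $-6\log\sigma^2-18/\sigma^2-2\log\tau-4/\tau$, and its maxima at $\sigma^2=3$, $\rho=\pm1/\sqrt3$ are nondegenerate. Thus Theorem 1 applies. Its two sequences are mirror images under $\rho\mapsto-\rho$.

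**A cycle without ties.** Analyticity cannot be replaced by smoothness.

**Proposition 1.** *There is an identifiable normal model, with known covariance and a mean that is infinitely differentiable in $\theta\in R$, with the following properties.* A1 *and* A2 *hold, and $I_{\rm obs}$ and $I_{\rm mis}$ are positive at the global maxima $\pm1$. From a nonempty open set of starting values, every M-step has a unique solution and the EM sequence approaches $1$ and $-1$ alternately.*

*Proof.* Write $u=\theta^2-1$. For $0<|u|<1/2$ put
$$\chi(u)=\exp\{-u^{-2}-(1-4u^2)^{-1}\},\qquad h(u)=\epsilon\chi(u)\sin(\pi\log_2|u|),$$
and put $h=0$ elsewhere. Then $h$ is smooth, and we take $\epsilon>0$ so small that $|h''|\le1/2$. The function $l_0(\theta)=-u^2/2+{\rm sgn}(\theta)h(u)$ is smooth, and $l_0\le-u^2/4$.

Let $Y$ be bivariate normal with identity covariance and mean
$$\{(1-2l_0(\theta))/(1+\theta^2)\}^{1/2}(1,\theta).$$
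We observe $y=0$, and an independent $Z\sim N(u,1)$ is missing. Then $l=l_0$ up to a constant, and $I_{\rm obs}=I_{\rm mis}=4$ at $\pm1$. With $u'=\theta'^2-1$, and up to terms free of $\theta'$,
$$Q(\theta'|\theta)=-(u'-u/2)^2+{\rm sgn}(\theta')h(u').$$
For a fixed sign $s$ of $\theta'$, this is strongly concave in $u'$. As $u\to0$ its maximizer is $u'=u/2+O(u^2)$, and its maximum is
$$sh(u/2)+O(h'(u/2)^2)=\epsilon\chi(u/2)\{-s\sin(\pi\log_2|u|)+o(1)\}.$$
So if $u\ne0$ is small and $|\sin(\pi\log_2|u|)|>1/4$, the M-step has a unique solution, whose sign is opposite to that of the sine.

For small $u_0\ne0$ we also have $\log_2|u_t|=\log_2|u_0|-t+O(|u_0|)$, uniformly in $t$. Every sufficiently small $u_0\neq 0$ with $|\sin(\pi\log_2|u_0|)|>1/2$ therefore gives the stated behavior. ∎

## 5. Cycling of the MM Algorithm

The MM algorithm (Lange, Hunter and Yang (2000)) replaces $Q$ by any function $U$ with $U(\theta'|\theta)\le l(\theta')$ and $U(\theta|\theta)=l(\theta)$. Vaida's theorems hold for it as they do for EM. Theorems 1 and 2 do not.

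**Proposition 2.** *Let $l(\theta)=-(\theta^2-1)^2$ and*
$$U(\theta'|\theta)=l(\theta')-(\theta'-\theta)^2\{\theta'+\theta(5-\theta^2)/4\}^2 .$$
*From every starting value sufficiently close to $\pm1$, other than $\pm1$, each M-step has a unique solution, and the MM sequence approaches $1$ and $-1$ alternately.*

*Proof.* Since $U(-\theta'|-\theta)=U(\theta'|\theta)$, it suffices to take $\theta=1+x$ with $x\ne0$ small. A maximizer satisfies $l(\theta')\ge l(\theta)$, so it lies near $1$ or $-1$, where $U(\cdot|\theta)$ is strongly concave. Up to third-order terms,
$$U(1+v|\theta)=-4v^2-4(v-x)^2,\qquad U(-1-v|\theta)=-4v^2-4(v-x/2)^2 .$$
The two local maxima are $-2x^2+O(|x|^3)$ and $-x^2/2+O(|x|^3)$. The second is larger, and is attained at $v=x/4+O(x^2)\ne0$. ∎

The analogues of $I_{\rm obs}$ and $I_{\rm mis}$ both equal $8$ at $\pm1$, so there is no degeneracy. In EM, the gap between likelihood and surrogate is a single Kullback–Leibler divergence, whether a step stays near one limit point or jumps to another. An MM surrogate is free to penalize the jump less.

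## 6. Discussion

Under C3 and C4, cycling in an analytic model is always a matter of choice. The points that a cycling sequence discovers can all be reached from the tied solutions of one late M-step, and taking the nearest solution restores convergence.

We do not know whether C3 and C4 can be removed for analytic models. In particular, sequences that converge more slowly than geometrically are not covered. If only the rank condition is dropped, Step 1 of the proof of Theorem 1 still shows that the heights of the competing maxima differ by $O(\kappa^t)$ for every $\kappa>0$.

## Appendix

The constants $C,c>0$ and $\kappa\in(0,1)$ may change from line to line. Estimates are meant for large $t$.

**Proof of Lemma 1.** Write $q_t=q_{\theta^{(t)}}$. The Kullback–Leibler divergence between $q_\theta$ and $q_{\theta'}$ is $K(\theta,\theta')=l(\theta')-l(\theta)-Q(\theta'|\theta)+Q(\theta|\theta)$. Hence
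$$\|\sqrt{q_{t+1}}-\sqrt{q_t}\|_2^2\le K(\theta^{(t)},\theta^{(t+1)})\le l(\theta^{(t+1)})-l(\theta^{(t)}).\tag{2}$$

*The limit set.* By Scheffé's lemma, $\theta\mapsto\sqrt{q_\theta}$ is continuous into $L^2(\nu)$. If $l(\theta^{(t)})$ converges geometrically, then so does $\sqrt{q_t}$, by (2). If instead $I_{\rm obs}$ is nonsingular at the limit points, then these are isolated stationary points (Wu (1983)), and so are finite in number. The relatively compact sequence $\sqrt{q_t}$ then has finitely many limit points and vanishing increments, and again converges.

In both cases all limit points $\theta^*$ share one conditional density $q^*$ and one likelihood value $l^*$. They therefore share $f^*=f(\cdot|\theta^*)$ and $Q^*=Q(\cdot|\theta^*)$. Passing to the limit in the M-step shows that they maximize $Q^*$. By C3 they are isolated maximizers, so there are finitely many, and the matrices $J_i=I_{\rm com}(\theta_i^*)$ are positive definite.

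*Local coordinates.* Let $w$ be the sum of the bounds in A3 at $\theta_1^*,\dots,\theta_m^*$. It has an exponential moment under $q^*$. Let $\mathcal B$ be the Banach space of functions $x(z)$ with mean zero under $q^*$ and finite norm $\|x\|={\rm ess\,sup}|x|/w$. It carries the continuous inner product $\langle x,x'\rangle=\int xx'q^*d\nu$.

For small $x$, let $E_x$ and ${\rm Cov}_x$ refer to the density proportional to $e^xq^*$. For $\theta$ near a limit point, put
$$G(\theta,x)=E_x\log\{f(\cdot|\theta)/f^*\},\qquad T(\theta)=\log\{f(\cdot|\theta)/f^*\}-G(\theta,0).$$
Cauchy's estimates show that $T$ is analytic into $\mathcal B$, and $T(\theta_i^*)=0$. Expanding $e^x$ shows that $G$ and the bilinear form ${\rm Cov}_x$ are analytic. Also
$$Q(\theta'|\theta)=G(\theta',T(\theta))+Q(\theta_1^*|\theta).$$

For small $x$, the function $G(\cdot,x)$ is strongly concave on a fixed ball about $\theta_i^*$. Its maximizer there, $M_i(x)$, is analytic by the implicit function theorem (Whittlesey (1965)). Put $F_i(x)=T(M_i(x))$, $V_i(x)=G(M_i(x),x)$ and $S_i=DT(\theta_i^*)$. Then $F_i(0)=0$, $V_i(0)=0$, and differentiation gives
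$$DV_i(x)e={\rm Cov}_x(F_i(x),e),\qquad A_i:=DF_i(0)=S_iJ_i^{-1}S_i^*.\tag{3}$$
Here $S_i^*$ is the adjoint for $\langle\cdot,\cdot\rangle$. Thus $A_i$ is symmetric and positive semidefinite. It maps into the finite-dimensional space $\mathcal E_i={\rm range}\,S_i$, on which it is positive definite.

Let $x_t=T(\theta^{(t)})$, which tends to zero, and let $i_t$ index the ball containing $\theta^{(t+1)}$. Every index occurs infinitely often, and
$$\theta^{(t+1)}=M_{i_t}(x_t),\qquad x_{t+1}=F_{i_t}(x_t),\qquad V_{i_t}(x_t)=\max_jV_j(x_t).\tag{4}$$

*The rate.* The function $K(\theta^{(t)},\cdot)$ is nonnegative and has uniformly bounded first and second derivatives near the limit points. Its squared gradient is therefore at most $C$ times its value. At $\theta^{(t+1)}$ this gradient is $Dl(\theta^{(t+1)})$. If $I_{\rm obs}$ is nonsingular at the limit points, (2) gives
$$l^*-l(\theta^{(t+1)})\le C|Dl(\theta^{(t+1)})|^2\le C\{l(\theta^{(t+1)})-l(\theta^{(t)})\}.$$
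So $l(\theta^{(t)})$, and with it $\sqrt{q_t}$, converges geometrically under either alternative of C4. Finally, for $i=i_t$, strong concavity and the Cauchy–Schwarz inequality give
$$|\theta^{(t+1)}-\theta_i^*|\le C|D_\theta G(\theta_i^*,x_t)|=C\Big|\int S_i(q_t-q^*)d\nu\Big|\le C\|\sqrt{q_t}-\sqrt{q^*}\|_2.$$
This proves the lemma, and shows that $x_t\to0$ geometrically. ∎

**Proof of Lemma 2.** The hypotheses are preserved if one polynomial is subtracted from all the $c_i$. They are also preserved if a polynomial $P(t)$ is subtracted from $W_t$: replace $b_i(t)$ by $b_i(t)+A_iP(t)-P(t+1)$, and $c_i(t)$ by $g_i(t,P(t))$.

For an integer $k\ge0$ put $s_t=t(t+1)\cdots(t+k-1)$, with $s_t=1$ if $k=0$, so that $s_{t+1}/s_t=1+k/t$. Let $X_t=W_t/s_t$, $\Delta_t=X_{t+1}-X_t$, and
$$\Psi_{t,i}(X)=s_t^{-2}g_i(t,s_tX)-\tfrac12(1+k/t)|X|^2,\qquad\psi_t=\max_i\Psi_{t,i}(X_t).$$
Note that $\limsup|\psi_t|^{1/t}\le1$. In estimates at time $t$ we write $i$ for $i_t$. By (1) and the convexity of $g_i$,
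$$\nabla\Psi_{t,i}(X_t)=(1+k/t)\Delta_t+O(\kappa^t),\qquad\Psi_{t,i}(X_{t+1})\ge\psi_t+\tfrac12|\Delta_t|^2-C\kappa^t.\tag{5}$$
This is the standard ascent inequality for differences of convex functions (see Le Thi, Huynh and Pham Dinh (2018)). The use of rescaled objective functions follows an idea of Kurdyka, Mostowski and Parusiński (2000). We repeatedly use the bound $|\langle X,(A_i-I)X\rangle|\le C|(A_i-I)X|^2$.

*Step 1: $W_t$ grows at most polynomially.* Take $k=0$. Let $N$ be twice the largest degree of the $b_i$ and $c_i$, and put $\mu_t=t^N(1+|W_t|)$. From (5),
$$\psi_{t+1}-\psi_t\ge\tfrac12|\Delta_t|^2-C\mu_t,\qquad|\psi_t|\le C|\Delta_t|^2+C\mu_t.$$
Multiply the first inequality by $r^t$, where $r=1-\delta$, and sum. All the series converge, and the left side sums to $(r^{-1}-1)\sum r^t\psi_t+O(1)$. For small $\delta>0$, the second inequality then gives
$$\sum r^t|\Delta_t|^2\le C\sum r^t\mu_t+C\le C\delta^{-N-1}(1+\omega),\qquad\text{where }\omega^2=\sum r^t|W_t|^2.$$
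The triangle inequality for $W_{t+1}=W_t+\Delta_t$ gives $(r^{-1/2}-1)\omega\le(\sum r^t|\Delta_t|^2)^{1/2}+C$. Hence $\omega\le C\delta^{-N-3}$. Taking $\delta=1/t$ yields $W_t=O(t^{N+3})$.

It now suffices to prove the following claim: *if $W_t=o(t^{k+1})$, then $X_t$ converges, and it does so geometrically if $k=0$.* Indeed, subtracting $s_t\lim X_t$ from $W_t$ lowers $k$ by one, and we can repeat this down to $k=0$.

So assume $X_t=o(t)$. Since every index recurs, (1) forces $\deg b_i\le k$ and $\deg(c_i-c_j)\le2k+1$. After subtracting $c_1$, we can write
$$\Psi_{t,i}(X)=a_it+\Phi_i(X)+t^{-1}\varphi_i(X)+R_{t,i}(X).\tag{6}$$
Here $a_1=0$, and $\Phi_i$ and $\varphi_i$ are quadratic polynomials with Hessians $A_i-I$ and $-kI$. The function $R_{t,i}$ is affine, with coefficients that are rational in $t$ and $O(t^{-2})$. If $k=0$, then $\varphi_i=R_{t,i}=0$. From (5) and (6),
$$\nabla\Phi_i(X_t)+t^{-1}\nabla\varphi_i(X_t)=(1+k/t)\Delta_t+O(t^{-2}),\tag{7}$$
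where the second term is $o(1)$. We also obtain
$$|\psi_t-a_it|\le C|\Delta_t|^2+o(t),\tag{8}$$
$$\psi_{t+1}-\psi_t\ge\tfrac13|\Delta_t|^2+a_i-C(1+|X_t|)/t^2.\tag{9}$$
For (9), note that the term $-k|X|^2/(2t)$ in (6) is nondecreasing in $t$.

*Step 2: all $a_i$ vanish.* By (8) and (9), $v_t=\psi_t/t$ satisfies
$$v_{t+1}-v_t\ge c|v_t-a_{i_t}|-o(1).$$
A downward step thus has size $o(1)$ and starts within $o(1)$ of $\{a_1,\dots,a_m\}$. No level outside this set can be crossed downward infinitely often, so $v_t$ has a limit in $[-\infty,\infty]$. The limit is not $-\infty$, since the steps would then be upward. It is not $+\infty$, since $v_t$ would then grow geometrically. Hence $v_t-a_{i_t}\to0$, and all $a_i$ equal $a_1=0$.

*Step 3: $\sum|\Delta_t|^2<\infty$.* Call $i$ *regular* if $\Phi_i$ has a critical point. If $i_t$ is not regular, then $|\nabla\Phi_{i_t}|$ is bounded below, and $|\Delta_t|\ge c$ by (7).

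If $i$ is regular and $k\ge1$, let $Y_i$ maximize $\varphi_i$ over the critical points of $\Phi_i$. Then $\nabla\varphi_i(Y_i)$ lies in the range of $A_i-I$, and (7) reads
$$\{A_i-I-(k/t)I\}(X_t-Y_i)=(1+k/t)\Delta_t-t^{-1}\nabla\varphi_i(Y_i)+O(t^{-2}).$$
The inverse of the matrix on the left is $O(t)$, and is $O(1)$ on the range of $A_i-I$. Therefore
$$|X_t-Y_i|\le Ct|\Delta_t|+C/t.\tag{10}$$
For $k\ge1$ we thus have $|X_t|\le Ct|\Delta_t|+C$, whether or not $i_t$ is regular. So (9) gives
$$\psi_{t+1}-\psi_t\ge\tfrac14|\Delta_t|^2-C/t^2.\tag{11}$$
For $k=0$, (5) gives (11) with $C\kappa^t$ in place of $C/t^2$. In either case $\psi_t$ has a limit in $(-\infty,\infty]$.

Suppose the limit is infinite. For regular $i_t$ we have $\psi_t\le C+C|\Delta_t|^2$, because $\varphi_i$ is bounded above. Thus $|\Delta_t|\ge c$ for all large $t$, and $\psi_t\ge ct$ by (11). Then (8) gives $|\Delta_t|^2\ge c\psi_t$, so $\psi_t$ grows geometrically, which is impossible.

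The limit is therefore finite, and $\sum|\Delta_t|^2<\infty$. It follows that every index is regular, and that $X_t=o(\sqrt t)$. Consequently $\nabla\Phi_{i_t}(X_t)\to0$ and $\psi_t-\Phi_{i_t}(X_t)\to0$. So every $\Phi_i$ has the critical value $\lim\psi_t$. We make this value zero by subtracting a multiple of $s_t^2$ from all the $c_i$. Then
$$|\Phi_i|\le C|\nabla\Phi_i|^2.\tag{12}$$

*Step 4: convergence.* Let $k=0$, and put $\tau_t=\sum_{n\ge t}|\Delta_n|^2$. By (5), (11) and (12),
$$\tau_t\le4|\psi_t|+C\kappa^t\le C(\tau_t-\tau_{t+1})+C\kappa^t.$$
So $\tau_t\to0$ geometrically, and $X_t$ converges geometrically.

Let $k\ge1$. By (7), (10) and (12), $|\Phi_i(X_{t+1})|\le C|\Delta_t|^2+C/t^2$. By (6),
$$(t+1)\Psi_{t+1,i}(X)-t\Psi_{t,i}(X)=\Phi_i(X)+O\{(1+|X|)/t^2\}.$$
Taking $X=X_{t+1}$ and using (5), we get
$$(t+1)\psi_{t+1}-t\psi_t\ge(t/2-C)|\Delta_t|^2-Ct^{-3/2}.$$
Summing (11) from $t$ to infinity shows that $t\psi_t\le C$. Hence $\sum t|\Delta_t|^2<\infty$.

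On the blocks $2^n\le t<2^{n+1}$, both $\sum|\Delta_t|$ and $\min t|\Delta_t|$ therefore tend to zero. By (10), the distance from $X_t$ to $\{Y_1,\dots,Y_m\}$ tends to zero. Since $\Delta_t\to0$, $X_t$ converges. ∎

**Proof of Theorem 1.** We use the notation of (3) and (4). For any sequence $\bar x_t\to0$ in $\mathcal B$, put
$$e_t=x_t-\bar x_t,\qquad\eta_t=\|x_t\|+\|\bar x_t\|,$$
$$B_i(t)=F_i(\bar x_t)-\bar x_{t+1},\qquad H_i(t)=V_i(\bar x_t)-V_1(\bar x_t).$$
Then
$$e_{t+1}=A_{i_t}e_t+B_{i_t}(t)+O(\eta_t\|e_t\|).\tag{13}$$
By (3), $D(V_i-V_j)(x)e={\rm Cov}_x(F_i(x)-F_j(x),e)$. Integrating from $\bar x_t$ to $x_t$ gives
$$\begin{aligned}V_i(x_t)-V_j(x_t)={}&H_i-H_j+\langle B_i-B_j,e_t\rangle+\tfrac12\langle e_t,(A_i-A_j)e_t\rangle\\&+O\{\eta_t(\|B_i-B_j\|+\|e_t\|)\|e_t\|\}.\end{aligned}\tag{14}$$
The same $A_i$ and $B_i$ govern both the update (13) and the comparison (14). This is the property of EM on which the proof rests.

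*Step 1: ties to all orders.* We extract an expansion term by term, as Foias and Saut (1987) did for dissipative equations. The *rate* of a sequence $u_t$ is $\limsup\|u_t\|^{1/t}$, and a sequence of rate zero is *negligible*.

Let $\Lambda$ consist of all nonempty finite products, with repetition, of those eigenvalues of $A_1$ that lie in $(0,1)$. Only finitely many elements of $\Lambda$ exceed any given positive number. An *exponential polynomial* is a finite sum $\sum\lambda^tP_\lambda(t)$, with $\lambda\in\Lambda$ and polynomials $P_\lambda$. A sequence *has an expansion* if its differences from exponential polynomials can have arbitrarily small rate. Two facts are immediate.

(E1) The property of having an expansion is preserved by sums and shifts. By Taylor's formula, it is also preserved by smooth maps that vanish at zero.

(E2) If $u_t$ has an expansion and has rate at most $\lambda>0$, then $u_t=\lambda^t\{P(t)+O(\kappa^t)\}$ for a polynomial $P$. We have $P\ne0$ exactly when the rate equals $\lambda$, and then $\lambda\in\Lambda$.

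In particular, a sequence with an expansion has the same rate along every infinite set of times. If it is real and not negligible, it is eventually positive or eventually negative.

We show that $x_t$ has an expansion. Let $\bar x_t$ be an exponential polynomial, initially zero, and let $\lambda$ be the rate of $e_t$. By the proof of Lemma 1, $\eta_t=O(\kappa^t)$ and $\lambda<1$. If $\lambda=0$ we are done, so assume $\lambda>0$.

By (E1), $B_i$ and $H_i$ have expansions. Applying (13) at the times when $i_t=i$ shows that $B_i$ has rate at most $\lambda$. If $H_i$ had rate greater than $\lambda^2$, it would dominate (14) for $j=1$, with a fixed sign. One of the indices $i$ and $1$ would then cease to occur. Thus, by (E2),
$$B_i(t)=\lambda^t\{b_i(t)+O(\kappa^t)\},\qquad H_i(t)=\lambda^{2t}\{c_i(t)+O(\kappa^t)\}$$
for polynomials $b_i$ and $c_i$.

Let $\Pi$ be the orthogonal projection onto the finite-dimensional space spanned by the $\mathcal E_i$ and the coefficients of the $b_i$. It is bounded on $\mathcal B$, and $A_i\Pi=A_i$. Put $W_t=\lambda^{-t}\Pi e_t$. By (13), $\lambda^{-t}e_t=W_t+O(\kappa^t)$. By (4), (13) and (14), Lemma 2 applies to $W_t$ with data $A_i/\lambda$, $b_i/\lambda$ and $c_i/\lambda$. Therefore
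$$e_t=\lambda^t\{P(t)+O(\kappa^t)\},\qquad P\ne0.$$

Since the index $1$ recurs, $\lambda P(t+1)=A_1P(t)+b_1(t)$ identically. If $b_1\ne0$, then $\lambda\in\Lambda$ by (E2). If $b_1=0$, the leading coefficient of $P$ is an eigenvector of $A_1$ with eigenvalue $\lambda$, and again $\lambda\in\Lambda$. So $\bar x_t+\lambda^tP(t)$ is an exponential polynomial whose error has a smaller rate. On repeating the argument, the rates either reach zero or decrease strictly within $\Lambda$, and so tend to zero. Hence $x_t$ has an expansion.

Now $F_i(x_t)-x_{t+1}$ has an expansion and vanishes infinitely often. Likewise $V_i(x_t)-V_1(x_t)$ has an expansion, and is infinitely often nonnegative and infinitely often nonpositive. Therefore
$$F_i(x_t)-x_{t+1}\quad\text{and}\quad V_i(x_t)-V_1(x_t)\quad\text{are negligible for every }i.\tag{15}$$

*Step 2: a nearby orbit with exact ties.* Let $\Pi_i$ be the orthogonal projection onto $\mathcal E_i$. Near $\theta_i^*$, the map $\Pi_iT$ is a submersion into $\mathcal E_i$. The rank of $DT$ equals that of $I_{\rm mis}$, which is locally constant by C3. So $DT$ and $D(\Pi_iT)$ have the same kernel, and locally $T=\Gamma_i\circ\Pi_iT$ for an analytic map $\Gamma_i$ defined near $0\in\mathcal E_i$. Its derivative at zero is the inclusion of $\mathcal E_i$ in $\mathcal B$, and
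$$F_i=\Gamma_i\circ\Pi_iF_i.\tag{16}$$

The map $\gamma=\Pi_1F_1\circ\Gamma_1$ has derivative $A_1|_{\mathcal E_1}$ at zero. It thus has an analytic local inverse, with some Lipschitz constant $L$. Put $\xi_t=\Pi_1x_t$. By (15) and (16), both $x_t-\Gamma_1(\xi_t)$ and $\epsilon_t=\|\gamma^{-1}(\xi_{t+1})-\xi_t\|$ are negligible. So is $\delta_t=\sum_{n\ge0}L^n\epsilon_{t+n}$.

By induction on $n$, for large $t$ the points $\gamma^{-n}(\xi_{t+n})$ are defined and lie within $\delta_t$ of $\xi_t$. Consecutive ones differ by at most $L^n\epsilon_{t+n}$. They therefore converge to a point $\alpha_t$, and $\alpha_{t+1}=\gamma(\alpha_t)$. From now on take $\bar x_t=\Gamma_1(\alpha_t)$. Then $\bar x_{t+1}=F_1(\bar x_t)$, and $e_t$ is negligible.

Let $\mathcal I$ be the ideal of real analytic germs $\zeta$ at $0\in\mathcal E_1$ for which $\zeta(\alpha_t)$ is negligible. The ring of convergent power series is Noetherian (Ruiz (1993)), so $\mathcal I$ has finitely many generators $\zeta_1,\dots,\zeta_p$. Each $\zeta_j\circ\gamma^{-1}$ belongs to $\mathcal I$, so it is a combination of the generators with analytic coefficients. Hence
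$$\sum_j|\zeta_j(\alpha_t)|\le C\sum_j|\zeta_j(\alpha_{t+1})|.$$
A negligible sequence that satisfies this inequality is eventually zero. Thus every member of $\mathcal I$ vanishes at $\alpha_t$ for all large $t$.

By (15), $\mathcal I$ contains $(V_i-V_1)\circ\Gamma_1$ and $\langle F_i-F_1,F_i-F_1\rangle\circ\Gamma_1$. So for our choice of $\bar x_t$, we have $B_i(t)=0$ and $H_i(t)=0$ for all $i$ and all large $t$.

*Step 3: the two orbits coincide.* Put $j=i_{t-1}$. Then $x_t=F_j(x_{t-1})$ and $\bar x_t=F_j(\bar x_{t-1})$. By (16),
$$e_t=\Gamma_j(\Pi_jx_t)-\Gamma_j(\Pi_j\bar x_t)=\Pi_je_t+o(1)\|e_t\|.$$
Since $A_j$ is positive definite on the finite-dimensional space $\mathcal E_j$, it follows that $\langle e_t,A_je_t\rangle\ge c\|e_t\|^2$. Since $V_{i_t}(x_t)\ge V_j(x_t)$, (14) gives the same bound for $A_{i_t}$, with a smaller $c$. By (13), $\langle e_t,e_{t+1}\rangle\ge c\|e_t\|^2$, and so $\|e_{t+1}\|\ge c\|e_t\|$. As $e_t$ is negligible, it is eventually zero. For large $t$ we therefore have
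$$F_1(x_t)=\dots=F_m(x_t),\qquad V_1(x_t)=\dots=V_m(x_t).\tag{17}$$

Define $\theta_i^{(t+1)}=M_i(x_t)$. Then (i) follows from (4). By the first part of (17), the functions $\log f(\cdot|\theta_i^{(t+1)})$ differ by constants. By the second part, these constants are zero. This gives (ii). It also gives $Q(\cdot|\theta_i^{(t)})=Q(\cdot|\theta^{(t)})$, so each $\{\theta_i^{(t)}\}$ is an EM sequence.

For (iii), put $\tilde\phi=\phi(M_1,\dots,M_m)$. The case $\tilde\phi(0)\ne0$ is trivial. Otherwise $\tilde\phi(x_t)$ has an expansion. If it is not negligible, it is eventually positive or eventually negative. If it is negligible, then $\tilde\phi\circ\Gamma_1\in\mathcal I$, and it is eventually zero. ∎

**Proof of Theorem 2.** Limit points are stationary, so it suffices to exclude $m\ge2$ in Theorem 1. If $m\ge2$, then every late M-step has a tie, by (i) and (ii). This settles (a).

In case (b), if $\theta^{(t)}=\theta_i^{(t)}$, then $\theta_i^{(t+1)}$ is a solution at distance $o(1)$. So $\theta^{(t+1)}-\theta^{(t)}\to0$, which is impossible when the limit set is finite and has more than one point.

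In case (c), apply (iii) to the coordinates of $\theta_i-\theta_j$. The lexicographic order of $\theta_1^{(t)},\dots,\theta_m^{(t)}$ is eventually constant, so only one index is chosen infinitely often. ∎

## References

Chrétien, S. and Hero, A. O. (2008). On EM algorithms and their proximal generalizations. *ESAIM Probab. Statist.* **12**, 308-326.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Ding, Y. (2026). Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513.

Do, T., Jentzen, A. and Kuckuck, B. (2026). Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.

Foias, C. and Saut, J.-C. (1987). Linearization and normal form of the Navier–Stokes equations with potential forces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **4**, 1-47.

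Kurdyka, K., Mostowski, T. and Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* **152**, 763-792.

Lange, K., Hunter, D. R. and Yang, I. (2000). Optimization transfer using surrogate objective functions (with discussion). *J. Comput. Graph. Statist.* **9**, 1-20.

Lange, K., Won, J.-H., Landeros, A. and Zhou, H. (2021). Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805.

Le Thi, H. A., Huynh, V. N. and Pham Dinh, T. (2018). Convergence analysis of difference-of-convex algorithm with subanalytic data. *J. Optim. Theory Appl.* **179**, 103-126.

Noll, D. (2021). Alternating projections with applications to Gerchberg–Saxton error reduction. arXiv:2104.02161.

Noll, D. (preprint). Convergence of the EM algorithm via proximal techniques. Université de Toulouse.

Ruiz, J. M. (1993). *The Basic Theory of Power Series*. Vieweg, Braunschweig.

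Skovgaard, I. M. (1990). *Analytic Statistical Models*. Institute of Mathematical Statistics, Hayward.

Vaida, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15**, 831-840.

Whittlesey, E. F. (1965). Analytic functions in Banach spaces. *Proc. Amer. Math. Soc.* **16**, 1077-1083.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11**, 95-103.
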